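# A Short Proof of Variance Correctness for Moment Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field moment propagation approximates marginal posteriors by matching averaged moments of the full conditional distributions. Its main theorem states that, with two parameter blocks, the marginal covariances have error $O_p(n^{-3/2})$. We obtain this rate from one linearization and one contraction, the latter supplied by the law of total variance for the exact posterior. The same argument shows that the means have error $O_p(n^{-1})$. We use three regularity conditions on which the original proof also relies, but which its statement omits. Counterexamples show that the theorem is false if any one of them is deleted.

## 1 Introduction

Deterministic approximations make Bayesian inference affordable when simulation is slow, but they can misstate uncertainty. Mean-field variational Bayes, for instance, tends to give variances that are too small. One remedy is the linear response correction of Giordano et al. (2018). Another is the mean-field moment propagation (MFMP) method of Ormerod et al. (2022). Their main result, Theorem 3 of that paper, asserts that two-block MFMP covariances are accurate to $O_p(n^{-3/2})$. Their proof, the only one we know of, combines the law of total variance with entrywise Taylor expansions, a root-$n$ consistency lemma for the variational parameters, and a transfer of error bounds between the blocks.

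In this paper we keep their starting point, the linearized law of total variance, and replace the rest by a contraction. The ideas behind it come from work on Gibbs samplers and linear iterations. Gonzalez et al. (2011) showed that updating two blocks simultaneously preserves the product of their marginals. Johnson et al. (2013) analysed parallel Gaussian Gibbs samplers as linear dynamical systems. Stein (1952) showed that a matrix $J$ is stable when $V$ and $V-JVJ^T$ are both positive definite. Our contraction factor is a linearized form of the Bayesian fraction of missing information (Liu, 1994; see Papaspiliopoulos et al., 2007). We prove directly everything that we need.

We make two contributions. First, we give a short proof of the stated rate, for arbitrary fixed block dimensions, general approximating families and any additional matched statistics. Second, we show that the printed hypotheses, once read so as to be consistent, do not imply that rate. **What we prove is therefore the full conclusion under corrected hypotheses.**

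Section 2 describes MFMP and the corrections. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 closes the paper. Full assumptions and proofs are in the Supplementary Material.

## 2 Mean-field moment propagation

Let $\theta=(\theta_1,\dots,\theta_K)$ be the parameter and $\mathcal D_n$ the data. Let $T_k(\theta_k)$ list the entries of $\theta_k$ and $\theta_k\theta_k^T$, along with any further statistics to be matched. Put
$$
\begin{aligned}
h_{kn}(\theta_{-k})&=\mathbb E\{T_k(\theta_k)\mid\mathcal D_n,\theta_{-k}\},\\
m_{kn}(\theta_{-k})&=\mathbb E(\theta_k\mid\mathcal D_n,\theta_{-k}),\qquad
\omega_{kn}(\theta_{-k})=\mathbb V(\theta_k\mid\mathcal D_n,\theta_{-k}).
\end{aligned}
$$
Given product distributions $q_\lambda=\prod_kq_k(\cdot\,;\lambda_k)$, $\lambda\in\Lambda=\prod_k\Lambda_k$, an MFMP solution $\widehat\lambda$ is a zero of
$$
\Psi_n(\lambda)=\big(\mathbb E_{q_\lambda}T_k-\mathbb E_{q_\lambda}h_{kn}\big)_{k=1}^K .
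$$
Write $\mu_{kn}$ and $\Sigma_{kn}$ for the mean and covariance of $q_k(\cdot\,;\widehat\lambda_k)$, and $V_{kn}=\mathbb V(\theta_k\mid\mathcal D_n)$.

### 2.1 Hypotheses of the variance theorem

Ormerod et al. (2022) state that $\|\Sigma_{kn}-V_{kn}\|=O_p(n^{-3/2})$ when $K=2$ and their conditions (A1)–(A9) hold. Their proof draws on three further properties, stated precisely in Supplementary Section A.

- **(B1) A Lipschitz Jacobian for $m_{kn}$.** Their proof obtains this from two derivatives of $m_{kn}$, whereas (A8) provides one.
- **(B2) Tail control.** Their proof takes fourth central moments to be $O_p(n^{-2})$. It also applies the delta method to the variance of $m_{kn}$, neglecting the tails. It does so for the approximation and then, by analogy, for the posterior.
- **(B3) A remainder of order $n^{-3/2}$ in the expansion of $\omega_{kn}$.** Condition (A8) gives only $o(n^{-1})$, and their proof drops this remainder when subtracting the two covariance expansions.

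Two of their steps also need replacing. Their Lemma 2 takes the rate $\epsilon_n$ in (A2) to be $n^{-1/2}$, which (A7) excludes. Their expansions of $n\Sigma_{kn}$ and $nV_{kn}$ omit a factor $n$ on the covariance of the other block, and once it is restored, passing between blocks no longer improves the order of the error. Our contraction replaces both steps.

## 3 Variance correctness

### 3.1 A common moment identity

Take $K=2$ and stack the blocks:
$$
m(\theta)=\begin{pmatrix}m_{1n}(\theta_2)\\ m_{2n}(\theta_1)\end{pmatrix},\qquad
\omega(\theta)=\begin{pmatrix}\omega_{1n}(\theta_2)&0\\0&\omega_{2n}(\theta_1)\end{pmatrix}.
$$
We compare $q=q_{\widehat\lambda}$ with the *product of the exact marginals*, $p=p(\theta_1\mid\mathcal D_n)\,p(\theta_2\mid\mathcal D_n)$. For both $\pi=p$ and $\pi=q$, the mean $\mu_\pi$ and covariance $\Sigma_\pi$ satisfy
$$
\mu_\pi=\mathbb E_\pi\, m(\theta),\qquad
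\Sigma_\pi=\mathbb E_\pi\,\omega(\theta)+\mathbb V_\pi\, m(\theta). \tag{1}
$$
The equations for the means and the diagonal blocks are the laws of total expectation and variance, combined with moment matching when $\pi=q$. The off-diagonal blocks vanish on both sides because $m_{1n}(\theta_2)$ and $m_{2n}(\theta_1)$ are independent under $\pi$. This is our only use of $K=2$.

### 3.2 Large-sample results

We give the results in brief here and in full in Supplementary Section A. The first is Theorems 1 and 2 of Ormerod et al. (2022), reproved to keep the argument self-contained.

**Theorem 1.** *Under (A1)–(A5), MFMP solutions converge at rate $O_p(\epsilon_n)$. If (A6) also holds, then $q_{\widehat\lambda}$ concentrates at the true parameter.*

**Theorem 2.** *Let $K=2$. Under (A1)–(A9) and (B1)–(B3), for $k=1,2$,*
$$
\|\Sigma_{kn}-V_{kn}\|=O_p(n^{-3/2}),\qquad
\|\mu_{kn}-\mathbb E(\theta_k\mid\mathcal D_n)\|=O_p(n^{-1}).
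$$

To see why Theorem 2 holds, linearize (1) to get $\Sigma_\pi\approx\omega+J\Sigma_\pi J^T$, where $J$ is the Jacobian of $m$. In coordinates where $n\Sigma_p\approx I$, the equation for $p$ reads $JJ^T\approx I-n\omega$, so $\|J\|<1$. Thus $\Sigma_p$ and $\Sigma_q$ are approximate fixed points of the same contraction.

## 4 Examples

Each example below satisfies (A1)–(A9) and two of (B1)–(B3), yet violates the covariance rate. None is needed to prove Theorem 2. The blocks are scalar, the true parameter is $0$, $z=\sqrt n\,\theta$, and $\phi$ is the standard normal density. Supplementary Section B contains the calculations.

### 4.1 A slowly vanishing remainder

Let $z$ have posterior $(1-a)N_2(0,I)+aN_2(0,I/2)$, where $a=a_n\to0$, and use Gaussian approximations. Then
$$
\Sigma_{kn}-V_{kn}\sim\Big(\frac1{\sqrt3}-\frac9{16}\Big)\frac{a^2}{n}.
$$
For $a=n^{-1/8}$, only (B3) fails and the error has order $n^{-5/4}$. For $a=n^{-1/2}$, all the conditions hold, so Theorem 2 is not vacuous.

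### 4.2 An oscillating conditional mean

Let $a=1/4$ and $g(t)=(e^{-2}-\cos 2t)/2$. Let $z$ have posterior density $\phi(z_1)\phi(z_2)F(z)$, where
$$
F(z)=1+a\sin z_1\sin z_2+\tfrac12ea^2g(z_1)g(z_2),
$$
and use double-exponential approximations. Only (B1) fails, and $n(\Sigma_{kn}-V_{kn})$ is a nonzero constant.

### 4.3 A distant posterior component

Let $\nu_n$ be $N(0,1/n)$ truncated to $[-1,1]$, and let $\nu$ be uniform on $(1,2]$. Let $\theta$ have posterior $(1-a)\,\nu_n\otimes\nu_n+a\,\nu\otimes\nu$ with $a=n^{-5/4}$, and use uniform approximations. Only (B2) fails, and $V_{kn}-\Sigma_{kn}\sim\frac73n^{-5/4}$.

## 5 Conclusion

Two-block MFMP has asymptotically correct variances because it solves the same moment equations as the product of the exact marginals, and positive conditional variance makes those equations contractive. The proof uses neither a Gaussian limit nor a differentiable parametrization of the approximating family. It does not extend as it stands to three or more blocks, where different conditional means share arguments and (1) can fail.

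---

# Supplementary material

## A Proof of Theorems 1 and 2

### Notation and assumptions

Norms are Euclidean for vectors and spectral for matrices, and $\succeq$ is the positive semidefinite order. Limits of random quantities are in probability unless stated otherwise. We first restate the conditions of Ormerod et al. (2022).

- **(A1)** $\Lambda$ is compact and convex.
- **(A2)** For some $\epsilon_n\to0$, the posterior probability of $\|\theta-\theta^\star\|>\epsilon_n$ tends to zero. Also $\sup\|h_{kn}-h_k^\star\|=O_p(\epsilon_n)$, for fixed functions with $h_k^\star(\theta_{-k}^\star)=T_k(\theta_k^\star)$.
- **(A3)** $\Psi_n$ is continuous and almost surely has a zero.
- **(A4)** Both terms of $\Psi(\lambda)=(\mathbb E_{q_\lambda}T_k-\mathbb E_{q_\lambda}h_k^\star)_k$ are continuous, and $\Psi$ has exactly one zero, $\lambda^\star$.
- **(A5)** For all large $t$, $\|\lambda-\lambda^\star\|\ge t\epsilon_n$ implies $\|\Psi(\lambda)\|\ge M_t\epsilon_n$, where $M_t\to\infty$ as $t\to\infty$.
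- **(A6)** $q_{\lambda^\star}$ is the point mass at $\theta^\star$.
- **(A7)** $nV_{kn}\to V_k^\star\succ0$, and the posterior of $\sqrt n(\theta_k-\theta_k^\star)$ tends to $N(0,V_k^\star)$ in total variation.
- **(A8)** $\|\omega_{kn}\|\le M$ everywhere. On the ball $\|\theta_{-k}-\theta^\star_{-k}\|\le R$, the map $m_{kn}$ is $C^1$ with bounded Jacobian, and $\omega_{kn}=n^{-1}\widetilde\omega_{kn}+r_{kn}$. Here $\widetilde\omega_{kn}$ is strictly positive definite and $C^2$ with bounded Hessian, and $\rho_n=\max_k\sup\|r_{kn}\|$ is $o(n^{-1})$ almost surely.
- **(A9)** The map taking $\lambda_k$ to the mean and $n$ times the covariance of $q_k$ is one-to-one. Near $\lambda_k^\star$ it is a $C^2$ diffeomorphism with nonsingular Jacobian. Also $n\Sigma_{kn}$ has a finite positive definite limit.

Two of these need interpretation. We read (A8) uniformly in $n$: on the ball, the first derivatives of $m_{kn}$ and $\widetilde\omega_{kn}$ are $O_p(1)$, as in the original proof, and strict positivity means $\sup\|\widetilde\omega_{kn}^{-1}\|=O_p(1)$. Positivity for each $n$ separately would be no restriction, since an $o(1)$ multiple of $I$ can be moved from $nr_{kn}$ to $\widetilde\omega_{kn}$.

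In (A9), "near" is relative to $\Lambda_k$, with $\lambda_k^\star$ on its boundary. Indeed, by (A6) the variances attain their minimum at $\lambda_k^\star$. At an interior point their gradients would vanish, contradicting (A9) and making the printed theorem vacuously true.

For $K=2$, let $\mathcal B=\{\theta:\|\theta_k-\theta_k^\star\|\le R,\ k=1,2\}$. The conditions of Section 2.1 are as follows.

- **(B1)** The Jacobian $\nabla m$ is Lipschitz on $\mathcal B$, with constant $O_p(1)$.
- **(B2)** For $\pi\in\{p,q\}$,
$$
\mathbb E_\pi\|\theta-\mu_\pi\|^4=O_p(n^{-2}),\qquad
\mathbb E_\pi\big[\|m(\theta)-\mu_\pi\|^2\,\mathbb I(\theta\notin\mathcal B)\big]=O_p(n^{-3/2}).
$$
- **(B3)** $\rho_n=O_p(n^{-3/2})$.

When $m$ is uniformly bounded, the second part of (B2) follows from the first by consistency and Markov's inequality. In general, the last display of Section A.3 shows that it is exactly what the delta method needs to be accurate to $O_p(n^{-3/2})$.

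### A.1 Statement and proof of Theorem 1

*Under (A1)–(A5), every sequence of MFMP solutions satisfies $\|\widehat\lambda-\lambda^\star\|=O_p(\epsilon_n)$. If (A6) also holds, then $\mathbb E_{q_{\widehat\lambda}}\|\theta-\theta^\star\|^2\to0$, and hence $q_{\widehat\lambda}(\|\theta-\theta^\star\|>\epsilon)\to0$ for each $\epsilon>0$.*

**Proof.** We follow the standard estimating-equation argument, as do Ormerod et al. (2022). Each block of $\Psi-\Psi_n$ is an average of $h_{kn}-h_k^\star$, so $\Psi(\widehat\lambda)=O_p(\epsilon_n)$ by (A2). Condition (A5) then gives the rate. By (A4) and (A6), $\mathbb E_{q_\lambda}\|\theta-\theta^\star\|^2$ is continuous in $\lambda$ and vanishes at $\lambda^\star$. Markov's inequality gives the last claim. ∎

### A.2 Statement and proof of Theorem 2

*Let $K=2$, assume (A1)–(A9), (B1) and (B2), and put $\delta_n=n^{-3/2}+\rho_n$. Then*
$$
\|\mu_q-\mu_p\|=O_p(n^{-1}),\qquad \|\Sigma_q-\Sigma_p\|=O_p(\delta_n).
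$$
*In particular, $\|\Sigma_{kn}-V_{kn}\|$ is $o_p(n^{-1})$, and it is $O_p(n^{-3/2})$ under (B3).*

**Proof.** Inequalities are understood to hold with probability tending to one, and $C\ge1$ denotes an $O_p(1)$ quantity not depending on $\theta$. By (A8) and (B1), for $\theta,\theta'$ in the convex set $\mathcal B$,
$$
\begin{gathered}
\|\nabla m(\theta)\|\le C,\qquad \|\nabla m(\theta)-\nabla m(\theta')\|\le C\|\theta-\theta'\|,\\
n\,\omega(\theta)\succeq I/C,\qquad \|\omega(\theta)-\omega(\theta')\|\le Cn^{-1}\|\theta-\theta'\|+2\rho_n .
\end{gathered}\tag{2}
$$
Theorem 1 gives $\mu_q\to\theta^\star$. Also $\mu_p\to\theta^\star$, since the posterior concentrates at $\theta^\star$ by (A2) and its variances vanish by (A7). Writing $J_\pi=\nabla m(\mu_\pi)$, Lemma 1 below linearizes (1) to
$$
\mu_\pi=m(\mu_\pi)+O_p(n^{-1}),\qquad
\Sigma_\pi=\omega(\mu_\pi)+J_\pi\Sigma_\pi J_\pi^T+O_p(\delta_n). \tag{3}
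$$

*Contraction.* A fixed invertible linear change of coordinates preserves (2) and (3) up to constants. By (A7) we may therefore suppose that $n\Sigma_p\to I$. Put $J=J_p$. Since $n\delta_n\to0$, the covariance equation for $p$ gives
$$
JJ^T=I-n\,\omega(\mu_p)+o_p(1)\preceq\Big(1-\frac1{2C}\Big)I,
\qquad\text{so}\qquad \|J\|\le1-\frac1{4C}. \tag{4}
$$

*Means.* Let $b=\mu_q-\mu_p$. Subtracting the two mean equations in (3) and using (2),
$$
\|b\|\le\big(\|J\|+C\|b\|\big)\|b\|+O_p(n^{-1}).
$$
Since $b=o_p(1)$, (4) bounds the bracket by $1-1/(8C)$. Hence $b=O_p(n^{-1})$.

*Covariances.* Now (2) gives $J_q-J=O_p(n^{-1})$ and $\omega(\mu_q)-\omega(\mu_p)=O_p(\delta_n)$, while $\Sigma_q=O_p(n^{-1})$ by (B2). Subtracting the two covariance equations in (3),
$$
\|\Sigma_q-\Sigma_p\|\le\|J\|^2\,\|\Sigma_q-\Sigma_p\|+O_p(\delta_n).
$$
By (4), $\Sigma_q-\Sigma_p=O_p(\delta_n)$. Its diagonal blocks are $\Sigma_{kn}-V_{kn}$. ∎

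### A.3 Supporting lemma

**Lemma 1.** *If (1), (2) and (B2) hold, $\|\omega\|\le M$ everywhere, and $\mu_\pi\to\theta^\star$, then (3) holds.*

**Proof.** Drop the subscript $\pi$, and put
$$
x=\theta-\mu,\qquad y=m(\theta)-\mu,\qquad c=m(\mu)-\mu,\qquad \chi=\mathbb I(\theta\in\mathcal B).
$$
By (1) and (B2), $\mathbb Ex=\mathbb Ey=0$ and $\mathbb E\|y\|^2\le\mathbb E\|x\|^2=O_p(n^{-1})$.

We may assume $\|\mu-\theta^\star\|\le R/2$, so that $\|x\|\ge R/2$ outside $\mathcal B$. Using this outside $\mathcal B$ and (2) inside, and enlarging $C$, we have for every $\theta$
$$
\begin{gathered}
1-\chi\le C\|x\|^4,\qquad \|\chi(y-c)-Jx\|\le C\|x\|^2,\\
\|\omega(\theta)-\omega(\mu)\|\le C\big(n^{-1}\|x\|+\rho_n+\|x\|^4\big).
\end{gathered}
$$
Taking expectations gives, respectively,
$$
\pi(\mathcal B^c)=O_p(n^{-2}),\qquad
\pi(\mathcal B)\,c=\mathbb E(\chi y)+O_p(n^{-1}),\qquad
\mathbb E\,\omega(\theta)=\omega(\mu)+O_p(\delta_n).
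$$
By Cauchy–Schwarz, $\mathbb E(\chi y)=-\mathbb E\{(1-\chi)y\}=O_p(n^{-3/2})$. Thus $c=O_p(n^{-1})$, which is the first part of (3).

It follows that $u=\chi y-Jx$, which satisfies $\|u\|\le\|c\|+C\|x\|^2$, has $\mathbb E\|u\|^2=O_p(n^{-2})$. Expanding $\chi yy^T=(Jx+u)(Jx+u)^T$ and applying Cauchy–Schwarz to the cross terms,
$$
\mathbb V\,m(\theta)=\mathbb E(yy^T)=J\Sigma J^T+\mathbb E\{(1-\chi)yy^T\}+O_p(n^{-3/2}).
$$
The middle term on the right is $O_p(n^{-3/2})$ by (B2). Substitution in (1) gives the second part of (3). ∎

## B Details for the examples

Throughout, $n$ is large and $Z\sim N(0,1)$. Only the first two moments are matched. Each approximating family is parametrized by its mean and variance in $\Lambda_k=[-\frac12,\frac12]\times[0,\frac1{12}]$, with variance zero meaning a point mass. Put $\gamma_k=n\Sigma_{kn}$.

### B.1 Derivations for Section 4.1

Here $m=0$ and $n\omega_{kn}=1-w(z_{-k})/2$, where, with $\ell(t)=\sqrt2e^{-t^2/2}$,
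$$
w=\frac{a\ell}{1-a+a\ell}=a\ell+a^2(\ell-\ell^2)+O(a^3)
$$
uniformly. The MFMP equations are $\mu_{kn}=0$ and $\gamma_k=1-\frac12\mathbb E\,w(\sqrt{\gamma_{-k}}Z)$. A solution with $\gamma_1=\gamma_2\in[\frac12,1]$ exists by the intermediate value theorem.

We have $\mathbb E\,\ell(\sqrt\gamma Z)=\sqrt{2/(1+\gamma)}$ and $\mathbb E\,\ell^2(\sqrt\gamma Z)=2/\sqrt{1+2\gamma}$. For any solution, successive substitution gives $\gamma_k=1+O(a)$, then $\gamma_k=1-a/2+O(a^2)$, and finally
$$
\gamma_k=1-\frac a2\Big(1+\frac a8\Big)-\frac{a^2}2\Big(1-\frac2{\sqrt3}\Big)+O(a^3).
$$
Subtracting $nV_{kn}=1-a/2$ gives the stated error. With $\widetilde\omega_{kn}=1$, the remainder $\rho_n$ has order $a/n$.

### B.2 Derivations for Section 4.2

We have $F>0$, $\mathbb Eg(Z)=0$, $\mathbb E(Z\sin Z)=e^{-1/2}$ and $\mathbb E\{Z^2g(Z)\}=2e^{-2}$. Hence both marginals of $z$ are standard normal, and
$$
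\mathbb E(z_k\mid z_{-k})=ae^{-1/2}\sin z_{-k},\qquad
\mathbb E(z_k^2\mid z_{-k})=1+a^2e^{-1}g(z_{-k}).
$$
Since $g(t)-\sin^2t$ is constant, so is the conditional variance, and we may take $\rho_n=0$.

Matching means gives $|\mu_{kn}|\le a|\mu_{-k,n}|$, so both means vanish. A centred double-exponential variable $X$ of variance $\gamma$ has $\mathbb E\cos2X=(1+2\gamma)^{-1}$. Matching second moments therefore gives
$$
\gamma_k=1+\frac{a^2}{2e}\Big(e^{-2}-\frac1{1+2\gamma_{-k}}\Big).
$$
The right side is a contraction of $[0,\infty)$ that does not depend on $n$. Both $\gamma_k$ equal its fixed point, which lies in $(\frac12,1)$ because $e^{-2}<\frac13$. On the other hand, $nV_{kn}=1$.

### B.3 Derivations for Section 4.3

The full conditional is $\nu_n$ for $\theta_{-k}\in[-1,1]$ and $\nu$ for $\theta_{-k}\in(1,2]$. Every approximating distribution is supported in $[-1,1]$. The unique solution therefore has mean zero and variance $\Sigma_{kn}=\mathbb V(\nu_n)\sim1/n$, whereas
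$$
V_{kn}=(1-a)\mathbb V(\nu_n)+\tfrac73a-\tfrac94a^2.
$$
On $[-1,1]^2$ we have $m=0$ and $\omega$ constant, so we may again take $\rho_n=0$.

### B.4 Verification of the assumptions

Take $\epsilon_n=n^{-1/4}$ and $R=\frac12$. In each example the posterior second moment is $O(n^{-1})$, and $h_{kn}$ converges uniformly at rate $O(n^{-1/2})$. This gives (A2). The limit $h_k^\star$ vanishes on the support of every approximating distribution. The $k$th block of $\Psi$ at $\lambda_k=(\mu,v)$ is thus $(\mu,\mu^2+v)$, so $\|\Psi(\lambda)\|\ge\|\lambda\|$. This gives (A4)–(A6), with $\lambda^\star=0$ and $M_t=t$.

Condition (A1) holds by construction. Conditions (A3), (A7) and (A8) follow from the formulas above, with $V_k^\star=1$, $|m_{kn}'|\le\frac14$ on the ball, and $\widetilde\omega_{kn}\ge\frac12$ constant in $\theta$. For (A9), the map $(\mu,v)\mapsto(\mu,nv)$ is linear and invertible, and $\gamma_k$ has a positive limit.

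Condition (B1) holds in the first and third examples because $m=0$ on $\mathcal B$. Condition (B2) holds in the first two because $m$ is bounded and $z$ has bounded fourth moments under $p$ and $q$. Condition (B3) holds in the last two because $\rho_n=0$.

Finally, each specified density $f_n(\theta)$ is a posterior under a fixed prior $f_0$. Take $f_0=N_2(0,I)$ in the first two examples and $f_0$ uniform on $[-1,2]^2$ in the third, and put
$$
L_n(\theta)=\frac{f_n(\theta)f_0(0)}{f_n(0)f_0(\theta)}.
$$
Then $0\le L_n\le1=L_n(0)$. This is immediate in the first and third examples. In the second, $F(0)\ge1$ and
$$
F(z)-F(0)\le\tfrac12(a+ea^2)\|z\|^2\le\tfrac14\|z\|^2,
$$
so $L_n=e^{-(1-1/n)\|z\|^2/2}F(z)/F(0)\le1$ for $n\ge2$.

Conditions (A1)–(A9) prescribe no sampling scheme, so let $\mathcal D_n$ be a binary observation with success probability $L_n(\theta)$. Under $\theta^\star=0$ it is a success almost surely, and the posterior is $f_n$.
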